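# Bellman Diffusion at Large Times: Exact Convergence Rates in Entropy and Wasserstein Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman Diffusion (Li et al., 2024) samples a density $p$ with a stochastic differential equation whose drift is $\nabla p$ and whose diffusion coefficient is $\sqrt p$. Its main theorem asserts exponential convergence in KL divergence and Wasserstein-2 distance under a log-Sobolev inequality. We show that this assertion fails for every $C^2$ density with Lipschitz gradient, and we determine the true rate. For a class of targets that contains all log-Sobolev densities with Lipschitz score, and for initial densities with lighter tails than the target, equilibrium spreads outward along a front of universal shape. Both KL and $W_2^2$ decay like $1/t$ times a slowly varying factor, and we compute these factors and their leading constants in every dimension. We also find the exact KL asymptotics for wider initial densities. Finally, the Wasserstein asymptotics survive estimation error and time discretization. Accuracy $\varepsilon$ is reached with horizon $\varepsilon^{-2-o(1)}$ and field error $\varepsilon^{2+o(1)}$, and both exponents are optimal.

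## 1 Introduction

Return distributions in reinforcement learning obey a linear Bellman equation. Bellman Diffusion (Li et al., 2024) respects this linearity by learning a density $p$ on $\mathbb R^D$ together with its gradient. It then generates samples from
$$
dX_t=\nabla p(X_t)\,dt+\sqrt{p(X_t)}\,d\omega_t,\qquad X_0\sim p_0, \tag{1}
$$
where $\omega$ is a Brownian motion. Let $p_t$ be the density of $X_t$. Theorem 4.1 of Li et al. states that, under a log-Sobolev inequality (LSI) and mild regularity,
$$
W_2^2(p_t,p)\lesssim \mathrm{KL}(p_t\|p)\lesssim e^{-2\alpha t}\,\mathrm{KL}(p_0\|p)\qquad\text{for every }p_0. \tag{2}
$$

**Motivation and problem.** The entropy dissipation of (1) is
$$
\frac{d}{dt}\mathrm{KL}(p_t\|p)=-\frac12\int p\;p_t\,\Big|\nabla\log\frac{p_t}{p}\Big|^2dx .
$$
Applying the LSI here requires a positive lower bound on the weight $p$. Step (e) in the proof of (2) uses an upper bound instead. The gap cannot be closed, because the dynamics almost stop where $p$ is small. Thus (2) has to be replaced, and the question is how fast (1) really converges.

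**Our approach: the relaxation front.** We attach to each point the local time scale $\theta\approx 2p/|\nabla p|^2$. Far from the origin, $\theta(X_t)$ behaves like a one-dimensional diffusion that does not depend on $p$ or $D$. At time $t$, the region $\{\theta\ll t\}$ is in equilibrium and the region $\{\theta\gg t\}$ has not been reached. We find the density across the transition between them and compute the error from it.

**Theoretical results.**

- The best uniform KL contraction factor of (1) equals $1$ at every time (Theorem 4.1).
- For light-tailed initial densities, $\mathrm{KL}(p_t\|p)\sim0.4036\ldots\,\Lambda(t)$ and $W_2^2(p_t,p)\sim2\Lambda_W(t)$, where $\Lambda$ and $\Lambda_W$ are explicit tail integrals of order $t^{-1+o(1)}$ (Theorem 4.2). No LSI is needed.
- Wider initial densities give slower polynomial rates, again with exact constants (Theorem 4.3).
- The Wasserstein asymptotics hold for learned fields and for the Euler scheme, with an optimal tolerance exponent for the fields (Theorem 4.4). Li et al. left discrete time open.

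## 2 Dynamics and Regular Targets

### 2.1 The Generator

Write $\pi(dx)=p(x)\,dx$. The generator of (1) is
$$
Lf=\tfrac12p\,\Delta f+\nabla p\cdot\nabla f=\frac1{2p}\nabla\cdot(p^2\nabla f).
$$
If $p\in C^2(\mathbb R^D)$ has Lipschitz gradient, then (1) is well posed and its semigroup $P_t$ is $\pi$-symmetric (Appendix A.1). Hence $h_t:=p_t/p$ satisfies $h_t=P_th_0$.

We write $\mathrm{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$, and $f\sim g$ means $f/g\to1$. The constants $c,C>0$ may change from line to line.

### 2.2 Tail Regularity

**Assumption 2.1.** We have $p=e^{-V}$ with $V\in C^2(\mathbb R^D)$ and $\nabla V\ne0$ outside a compact set. As $|x|\to\infty$,
$$
V(x)\to\infty,\qquad \|\nabla^2V(x)\|=o\big(|\nabla V(x)|^2\big).
$$

This covers Gaussian smoothings of compactly supported laws, as well as $p\propto\exp(-(1+|x|^2)^{\beta/2})$ for every $\beta>0$. It also covers the usual setting for Langevin sampling.

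**Proposition 2.1 (Log-Sobolev Targets).** *Suppose that $p=e^{-V}$ with $V\in C^2$ and $\nabla^2V$ bounded. Suppose also that $\mathrm{KL}(q\|p)\le\frac1{2\alpha}\int q\,|\nabla\log(q/p)|^2$ for all smooth densities $q$. Then Assumption 2.1 holds.*

## 3 Method: The Relaxation Front

This section introduces the quantities that govern convergence. Its results are proved in Appendix A under Assumption 2.1.

### 3.1 Local Scales

**Definition 3.1 (Scales and Tail Integrals).** Let $r$ be a positive continuous function with $r(x)\sim1/|\nabla V(x)|$ as $|x|\to\infty$. Set
$$
\theta=\frac{2r^2}{p},\qquad \Lambda(t)=\pi(\theta>t),\qquad \Lambda_W(t)=\int_{\{\theta>t\}}r^2\,d\pi .
$$

The density changes by a constant factor over a distance $r$, and the process needs time of order $\theta$ to travel that far. Recall that a function $n$ is *regularly varying with index $-a$* if $n(ut)/n(t)\to u^{-a}$ as $t\to\infty$, for all $u>0$. In that case $n(t)=t^{-a+o(1)}$.

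**Proposition 3.1 (Reduction to One Dimension).** *We have $\theta(x)\to\infty$ as $|x|\to\infty$, and $\Lambda,\Lambda_W$ are regularly varying with index $-1$. Moreover, $r$ can be chosen so that, for every $F\in C^2(0,\infty)$,*
$$
L[F(\theta)]=A\,\theta F''(\theta)-B\,F'(\theta), \tag{3}
$$
*where $A,B$ are continuous, do not depend on $F$, and tend to $1$ at infinity.*

Any two choices of $r$ give asymptotically equivalent functions $\theta$, so the theorems below do not depend on the choice. We fix the one in Proposition 3.1.

### 3.2 Return Times

Fix $R>\inf\theta$ so large that $B\ge1/2$ outside $K=\{\theta\le R\}$. Let $\tau$ be the hitting time of $K$, and define the *front profile*
$$
H(u)=(1+u)e^{-u}.
$$

**Proposition 3.2 (Universal Return Law).** *We have $\mathbb E_x\tau\le2\theta(x)$, and*
$$
\sup_x\big|\mathbb P_x(\tau\le t)-H(\theta(x)/t)\big|\to0\qquad(t\to\infty).
$$

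## 4 Main Theory

We first treat the exact dynamics and then their approximations. The proofs are in Appendix B.

### 4.1 Steady-State Analysis

**Theorem 4.1 (No Uniform Contraction).** *Let $p\in C^2(\mathbb R^D)$ be any density with Lipschitz gradient. For every $t>0$,*
$$
\sup_{p_0:\ 0<\mathrm{KL}(p_0\|p)<\infty}\ \frac{\mathrm{KL}(p_t\|p)}{\mathrm{KL}(p_0\|p)}=1 .
$$

Li et al. assume a Lipschitz gradient in their error analysis. Hence (2) fails for every target that meets both of their assumptions, including the compactly supported ones. The following theorem takes its place.

**Theorem 4.2 (Exact Convergence to the Steady State).** *Let Assumption 2.1 hold, and let $p_0/p$ be bounded and tend to $0$ at infinity. Then, as $t\to\infty$,*
$$
\sup_x\Big|\frac{p_t(x)}{p(x)}-H\Big(\frac{\theta(x)}t\Big)\Big|\to0, \tag{4}
$$
$$
\mathrm{KL}(p_t\|p)\sim\kappa_*\Lambda(t),\qquad \chi^2(p_t\|p)\sim\tfrac12\Lambda(t),\qquad W_2^2(p_t,p)\sim2\Lambda_W(t), \tag{5}
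$$
*where $\kappa_*=1-\int_0^\infty\frac{e^{-u}}{1+u}\,du=0.4036\ldots$*

The constants depend on neither the target, the dimension nor the initial density. Once $p_0$ has heavier tails than $p$, its tails can set the rate.

**Theorem 4.3 (General Initial Densities).** *Let Assumption 2.1 hold.*

*(i) If $\mathrm{KL}(p_0\|p)<\infty$, then $\mathrm{KL}(p_t\|p)\to0$.*

*(ii) Suppose that $\Lambda_0(t)=\int_{\{\theta>t\}}p_0\,dx$ is regularly varying with index $-a$, where $0<a<1$. Suppose also that $p_0/p\le C_\epsilon\theta^{1-a+\epsilon}$ for every $\epsilon>0$. Then*
$$
\mathrm{KL}(p_t\|p)\sim(1-a)\,\Gamma(2-a)\,\Lambda_0(t)\log t .
$$

### 4.2 Error Analysis for Learned and Discretized Dynamics

Let $\hat g$ and $\hat s\ge0$ be measurable fields with
$$
\|\hat g-\nabla p\|_\infty\le\varepsilon_{\rm est},\qquad\|\hat s-p\|_\infty\le\varepsilon_{\rm est}.
$$
The learned dynamics are
$$
dY_t=\hat g(Y_t)\,dt+\sqrt{\hat s(Y_t)}\,d\omega_t,\qquad Y_0\sim p_0. \tag{6}
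$$
The sampling algorithm of Li et al. is the Euler scheme for (6) with step size $\eta$.

**Theorem 4.4 (Sharp Error Tolerance).** *Let $p$ and $p_0$ be as in Theorem 4.2.*

*(i) Fix $\delta\in(0,1)$, and let $\varepsilon_{\rm est}\le T^{-1-\delta}$. Let $\hat p_T$ be the law at time $T$ of any weak solution of (6), or of the Euler scheme with $\eta\le T^{-2-3\delta}$. Then, for large $T$,*
$$
W_2^2(\hat p_T,p_T)\le C\,T^{-1-\delta/8},
$$
*where $C$ depends only on $p,p_0,\delta$. Consequently $W_2^2(\hat p_T,p)\sim2\Lambda_W(T)$.*

*(ii) As $\varepsilon_{\rm est}\to0$, there are fields within this tolerance, with $\hat g$ and $\sqrt{\hat s}$ Lipschitz, for which the solution of (6) satisfies $\inf_TW_2^2(\hat p_T,p)\ge\varepsilon_{\rm est}^{1+o(1)}$.*

Thus $W_2\le\varepsilon$ is achieved with $T=\varepsilon^{-2-o(1)}$ and $\varepsilon_{\rm est}=\varepsilon^{2+o(1)}$. By (5) and part (ii), neither exponent can be improved. The Euler scheme reaches this accuracy in $\varepsilon^{-6-o(1)}$ steps; we do not claim that this last exponent is optimal.

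For comparison, Theorem 4.2 of Li et al. claims a logarithmic horizon, which (5) rules out even for exact fields. At the correct horizon, their Grönwall estimate would require exponentially small field errors.

## 5 Related Work

**Tempered Langevin diffusions.** Up to a constant time change, (1) is the case $\ell=-1/2$ of the diffusions with noise coefficient proportional to $p^{-\ell}$. Fort and Roberts (2005), Brešar and Mijatović (2024), and Mijatović and Xie (2026) study $\ell\ge0$ for polynomial tails. In the polynomial regime they determine the $f$-variation and Wasserstein rates up to factors $t^{\pm\epsilon}$. Mijatović and Xie also use Bessel processes of negative dimension and time-dependent Lyapunov functions. Our setting has negative temperature and light tails, and we obtain leading constants for entropy and transport cost.

**Subgeometric ergodicity.** Drift conditions (Douc et al., 2009) and weak Poincaré inequalities (Röckner and Wang, 2001) give general upper bounds. Brešar and Mijatović (2024) give general lower bounds. Our Lemma B.1 is an instance of known coupling bounds (Douc et al., 2004; Hairer, 2010), and we include its proof for completeness.

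**Logarithmic potentials.** The limit of (3) generates a multiple of a squared Bessel process, whose hitting times have a classical inverse gamma law (Göing-Jaeschke and Yor, 2003). For one-dimensional diffusion in a logarithmic potential, Dechant et al. (2011) derived incomplete gamma profiles, of which $H$ is an instance. Hirschberg et al. (2011) showed that the initial tails select the scaling solution. These are the closest precedents for (4) and Theorem 4.3(ii). Here the profile is proved in every dimension without symmetry of the target, with enough uniformity to give (5).

## 6 Examples

Suppose that $V$ is radial and $\theta=t$ at radius $\rho$. Then $p(\rho)=2r(\rho)^2/t$, and integrating the tail gives
$$
\Lambda(t)\sim 2|\mathbb S^{D-1}|\,\rho^{D-1}r(\rho)^3/t,\qquad \Lambda_W(t)\sim r(\rho)^2\Lambda(t).
$$

**Gaussian target, narrow start.** Let $p=\mathcal N(0,\sigma^2I)$ and $p_0=\mathcal N(0,I)$, with $\sigma>1$. Theorem 4.2 gives
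$$
\mathrm{KL}(p_t\|p)\sim2\kappa_*|\mathbb S^{D-1}|\,\sigma^{D+2}\,\frac{(2\log t)^{(D-4)/2}}{t},\qquad
W_2^2(p_t,p)\sim4|\mathbb S^{D-1}|\,\sigma^{D+4}\,\frac{(2\log t)^{(D-6)/2}}{t}.
$$

**Gaussian target, wide start.** If instead $\sigma<1$, Theorem 4.3(ii) applies with $a=\sigma^2$. It gives
$$
\mathrm{KL}(p_t\|p)\sim c\,t^{-\sigma^2}(\log t)^{D/2-\sigma^2}.
$$
A standard normal initialization can therefore converge at an arbitrarily small polynomial rate.

## 7 Conclusion

Bellman Diffusion converges to regular targets, but it has no uniform rate. From a light-tailed start, its error is determined by the target mass beyond an explicit moving front. This description gives exact KL and Wasserstein asymptotics and the optimal tolerance exponent for learned fields. Our asymptotics hold for a fixed target and do not quantify how long they take to set in. Exact rates for compactly supported or polynomial-tailed targets are not covered.

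# Appendix

## A Proofs for Sections 2 and 3

### A.1 Well-Posedness and Symmetry

Let $p\in C^2$ have $\beta$-Lipschitz gradient. Since $p\ge0$, we have $|\nabla p|^2\le2\beta p$, so $\sqrt p$ is Lipschitz. Integrability then makes $p$ bounded. Thus (1) has bounded Lipschitz coefficients.

By Itô's formula, $\log p(X_t)$ has bounded drift and diffusion coefficients. Hence the process never leaves $\{p>0\}$. On this set $L$ is locally uniformly elliptic and in divergence form. The process killed on leaving a smooth relatively compact subdomain is therefore $\pi$-symmetric, and exhaustion gives the same for $P_t$.

### A.2 Proof of Proposition 2.1

Let $\|\nabla^2V\|\le\beta$. Taylor's formula and Jensen's inequality give $\pi(\mathbb B(x,1))\ge c\,p(x)$, so $V\to\infty$.

For $q=\mathcal N(x,I)$, Taylor's formula also gives
$$
\mathrm{KL}(q\|p)\ge V(x)-C,\qquad\int q\,|\nabla\log(q/p)|^2\le2|\nabla V(x)|^2+C .
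$$
The LSI now forces $|\nabla V|\to\infty$, and the Hessian is bounded. ∎

### A.3 Proof of Proposition 3.1

Here $o(\cdot)$ refers to $|x|\to\infty$, or equivalently to $V\to\infty$.

**Choice of $r$.** Let $r_0$ be positive, $C^1$, and equal to $1/|\nabla V|$ outside a compact set. Assumption 2.1 gives $\nabla r_0=o(1)$. Hence $r_0$ is Lipschitz and $r_0=o(|x|)$.

Take a smooth bump $\psi\ge0$, supported in the unit ball and equal to $1$ on the ball of radius $1/2$. Choose $c$ with $c\,\mathrm{Lip}(r_0)\le1/2$. Let $k(x,y)$ be $\psi((x-y)/(cr_0(y)))$, normalized so that $\int k(x,y)\,dy=1$. Set $r(x)=\int k(x,y)r_0(y)\,dy$.

On the support of $k$ we have $|x-y|\le Cr_0(x)$ and $r_0(y)-r_0(x)=o(r_0(x))$. Also $|\nabla_x^jk|\le Cr_0(x)^{-D-j}$ for $j\le2$. Since $\int\nabla_x^jk\,dy=0$ for $j=1,2$, it follows that
$$
r\sim r_0,\qquad\nabla r=o(1),\qquad\nabla^2r=o(1/r).
$$

**The generator.** For $U=\log\theta=V+2\log r+\log2$, these bounds give
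$$
r\nabla U=r\nabla V+o(1),\qquad r^2\nabla^2U=o(1). \tag{7}
$$
The chain rule and $p\theta=2r^2$ yield (3), with
$$
A=r^2|\nabla U|^2\to1,\qquad B=r^2\big(2\nabla V\cdot\nabla U-|\nabla U|^2-\Delta U\big)\to1 .
$$
Moreover, for fixed $M$ and uniformly over $|y-x|\le Mr(x)$,
$$
r(y)\sim r(x),\qquad|U(y)-U(x)|\le(1+o(1))\,|y-x|/r(x). \tag{8}
$$

**The outward flow.** Let $\Phi_s$ be the flow of $Z=\nabla V/|\nabla V|^2$ on $\{V\ge v_0\}$, where $v_0$ exceeds all critical values of $V$. Then $V(\Phi_sx)=V(x)+s$. The flow exists for all $s\ge v_0-V(x)$, because the sublevel sets of $V$ are compact. We have
$$
|Z|\sim r,\qquad\nabla Z=o(1),\qquad Z\cdot\nabla\log r=o(1),\qquad Z\cdot\nabla U\to1 .
$$
Integrating along flow lines from $\{V=v_0\}$ gives
$$
|\log r|=o(V),\qquad|x|\le e^{o(V)},\qquad\theta=e^{(1+o(1))V}. \tag{9}
$$
In particular $\theta\to\infty$ and $\inf\theta>0$. Globally,
$$
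|\nabla p|\le Cr/\theta,\qquad\|\nabla^2p\|\le C/\theta . \tag{10}
$$
So Appendix A.1 applies, and $p$ and $\nabla p$ decay faster than any power of $|x|$.

Uniformly for bounded $s$, the flow also satisfies
$$
\begin{gathered}
p(\Phi_sx)=e^{-s}p(x),\qquad r(\Phi_sx)\sim r(x),\qquad\det\nabla\Phi_s(x)\to1,\\
|\Phi_sx-x|\le(1+o(1))\,|s|\,r(x).
\end{gathered}\tag{11}
$$

**Regular variation.** Let $\nu$ be either of the finite measures $\pi$ and $r^2\pi$. By (11), $\nu(\Phi_s\{\theta>t\})\sim e^{-s}\nu(\theta>t)$ as $t\to\infty$. Also $\theta(\Phi_sx)\sim e^s\theta(x)$, so for every $\epsilon>0$ and large $t$,
$$
\{\theta>te^{s+\epsilon}\}\subset\Phi_s\{\theta>t\}\subset\{\theta>te^{s-\epsilon}\}.
$$
As $s$ and $\epsilon$ are arbitrary, $\nu(\theta>ut)/\nu(\theta>t)\to1/u$. ∎

### A.4 Proof of Proposition 3.2

Since $L\theta=-B\le-1/2$ outside $K$, optional stopping gives $\mathbb E_x\tau\le2\theta(x)$.

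Let $G$ have density $ue^{-u}$ on $(0,\infty)$, so that $\mathbb P(G\ge u)=H(u)$. Put
$$
F(z)=\mathbb Ee^{-z/G}=\int_0^\infty ue^{-u-z/u}\,du .
$$
Then $F'\le0\le F''$. Integrating $\partial_u(ue^{-u-z/u})$ over $(0,\infty)$ shows that $zF''-F'=F$.

Fix $\epsilon\in(0,1)$. Choose $R'\ge R$ with $|A-1|,|B-1|\le\epsilon$ on $\{\theta\ge R'\}$, and let $\tau'$ be the hitting time of $\{\theta\le R'\}$. For $\lambda>0$ and $f=F(\lambda\theta)$, both terms of (3) are nonnegative on $\{\theta\ge R'\}$. Hence
$$
(1-\epsilon)\lambda f\le Lf\le(1+\epsilon)\lambda f
$$
there. Optional stopping gives, for $\theta(x)>R'$,
$$
\mathbb E_xe^{-(1+\epsilon)\lambda\tau'}\le\frac{F(\lambda\theta(x))}{F(\lambda R')}\le\mathbb E_xe^{-(1-\epsilon)\lambda\tau'} .
$$

Take $\lambda=z/((1\pm\epsilon)\theta(x))$ and let $|x|\to\infty$. Since $\mathbb E_x(\tau-\tau')\le2R'$, every limit point of $\mathbb E_xe^{-z\tau/\theta(x)}$ lies between $F(z/(1-\epsilon))$ and $F(z/(1+\epsilon))$. Thus $\tau/\theta(x)$ converges in law to $1/G$.

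The limit law is continuous, so the distribution functions converge uniformly. This proves the claim for large $|x|$. On compact sets, both $\mathbb P_x(\tau\le t)$ and $H(\theta(x)/t)$ tend to $1$ uniformly. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Let $\mathcal E(f)=\frac12\int p^2|\nabla f|^2dx$.

**There is no spectral gap.** Suppose that $\lambda\mathrm{Var}_\pi f\le\mathcal E(f)$ for some $\lambda>0$ and all $f\in C_b^2$. We use a De Giorgi–Stampacchia iteration. For a unit vector $e$, set
$$
Q(s)=\pi(x\cdot e>s),\qquad\mu(s)=\sup_{x\cdot e>s}p(x).
$$
Suppose that $Q(s)\le1/2$. Let $f$ be a smooth function of $x\cdot e$ that rises from $0$ at $s$ to $1$ at $s+l$, with slope at most $2/l$. Then $\mathrm{Var}_\pi f\ge\frac12\int f^2d\pi$, so
$$
Q(s+l)\le\frac{4\mu(s)}{\lambda l^2}\,Q(s). \tag{12}
$$

Since $\sqrt p$ is Lipschitz, integration over half-balls of radius $c\sqrt{p(x)}$ gives $Q(s)\ge c\,\mu(s)^{1+D/2}$. By (12), a step of length $CQ(s)^{1/(D+2)}$ at least halves $Q$. Summing these steps gives
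$$
Q\big(s+C'Q(s)^{1/(D+2)}\big)=0\qquad\text{whenever }Q(s)\le1/2. \tag{13}
$$
This holds in every direction, so $p$ has compact support.

Let $s_*$ be the least zero of $Q$. The functions $p,\nabla p,\nabla^2p$ vanish on $\{x\cdot e\ge s_*\}$, and $\nabla^2p$ is uniformly continuous. Hence $\mu(s_*-l)=o(l^2)$ as $l\downarrow0$. Now (12) gives $Q(s_*-l)=o(Q(s_*-2l))$, so $Q(s_*-l)=O(l^k)$ for every $k$. But (13) gives $l\le C'Q(s_*-l)^{1/(D+2)}$, a contradiction.

**Passing to entropy.** There are therefore centered $f\in C_b^2$ with $\|f\|_{L^2(\pi)}=1$ and $\mathcal E(f)$ arbitrarily small. Since $Lf$ is bounded, $f$ lies in the domain of the generator, and $-\langle f,Lf\rangle_\pi=\mathcal E(f)$. The spectral theorem and Jensen's inequality give
$$
\|P_tf\|_{L^2(\pi)}^2\ge e^{-2t\mathcal E(f)}.
$$
For $p_0=(1+\epsilon f)p$, the ratio of entropies tends to $\|P_tf\|_{L^2(\pi)}^2$ as $\epsilon\to0$. So the supremum is at least $1$. It is at most $1$ by data processing. ∎

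### B.2 Three Auxiliary Lemmas

Assumption 2.1 is in force from now on.

**Lemma B.1 (Coupling).** *For all $t>0$,*
$$
\mathrm{TV}(P_t(x,\cdot),P_t(y,\cdot))\le C\big(\theta(x)^{3/2}+\theta(y)^{3/2}\big)\,t^{-3/2}.
$$

*Proof.* Put $w=\theta^{3/2}$. By (3), $Lw\le C-\frac12\sqrt\theta$. The process $\sqrt{\theta(X_t)}$ has bounded drift and diffusion coefficients, so $P_s\sqrt\theta\ge\sqrt\theta-Cs$. Itô's formula and Fatou's lemma give
$$
P_1w\le w+C_1-\tfrac12\sqrt\theta .
$$

Let $S(x,y)=\sqrt{\theta(x)}+\sqrt{\theta(y)}$. On the compact set $\{S\le8C_1\}$, the kernels $P_1(x,\cdot)$ and $P_1(y,\cdot)$ have common mass at least some $\rho_0>0$. Indeed, the process killed outside a large ball has a positive continuous transition density.

Define $d(x,y)=1_{x\ne y}\,(2C_1/\rho_0+w(x)+w(y))$, and let $\mathcal Q$ be a maximal coupling kernel for $P_1$. Treating $S\le8C_1$ and $S>8C_1$ separately gives, for $x\ne y$,
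$$
\mathcal Qd\le d-S/4\le d-c\,d^{1/3}.
$$
The function $\psi_n(v)=(v^{2/3}+2cn/3)^{3/2}$ is increasing and concave. It satisfies $\psi_{n+1}(d-cd^{1/3})\le\psi_n(d)$. Let $d_n$ be the value of $d$ along the coupled chain. By Jensen's inequality, $1_{d_n>0}\psi_n(d_n)$ is a supermartingale. Hence
$$
(2cn/3)^{3/2}\,\mathbb P(d_n>0)\le d(x,y).
$$
Total variation is nonincreasing in time, and $\inf\theta>0$, so the bound extends to all $t>0$. ∎

**Lemma B.2 (Integration across the Front).** *Let $\nu$ be a finite measure such that $n(t)=\nu(\theta>t)$ is regularly varying with index $-a$, and let $b>a>0$. Suppose that $|f_t|\le C\min(1,\theta/t)^b$ and $\sup_x|f_t-f(\theta/t)|\to0$, where $f$ is bounded and piecewise continuous. Then*
$$
\frac1{n(t)}\int f_t\,d\nu\to\int_0^\infty f(u)\,a\,u^{-a-1}du .
$$

*Proof.* On $(\epsilon,\infty)$, the image of $\nu/n(t)$ under $\theta/t$ converges weakly to $au^{-a-1}du$. The region $\{\theta\le\epsilon t\}$ contributes at most
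$$
\frac{C}{t^b\,n(t)}\int_0^{\epsilon t}s^{b-1}n(s)\,ds\to\frac{C\epsilon^{b-a}}{b-a}.
$$
Here we used Karamata's theorem, $\int_0^ts^{b-1}n(s)\,ds\sim t^bn(t)/(b-a)$ (Bingham et al., 1987, §1.5). Let $\epsilon\to0$. ∎

Integrate Lemma B.1, truncated at $1$, against $\pi(dy)$, and apply Lemma B.2. This gives
$$
\mathrm{TV}(P_t(x,\cdot),\pi)\le C\min(1,\theta(x)/t)^{3/2}+C\Lambda(t). \tag{14}
$$

**Lemma B.3 (Weighted Transport Inequality).** *For every probability measure $k\pi$,*
$$
W_2^2(k\pi,\pi)\le C\int(k-1)^2r^2\,d\pi .
$$

*Proof.* For $f\in C_c^1$, integration by parts gives
$$
\int f^2(|\nabla V|^2-\Delta V)\,d\pi=2\int f\,\nabla f\cdot\nabla V\,d\pi\le\tfrac12\int f^2|\nabla V|^2d\pi+2\int|\nabla f|^2d\pi .
$$
Outside a large ball $\mathbb B$, we have $\frac12|\nabla V|^2-\Delta V\ge\frac14r^{-2}$. Hence
$$
\int f^2r^{-2}d\pi\le8\int|\nabla f|^2d\pi+C\int_{\mathbb B}f^2d\pi .
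$$
Cutoff and truncation extend this to all $f\in C^1$. Apply it to $f-\bar f$, where $\bar f$ is the mean of $f$ on $\mathbb B$. The Poincaré inequality on $\mathbb B$ then gives $\int(f-\bar f)^2r^{-2}d\pi\le C\int|\nabla f|^2d\pi$. By Cauchy–Schwarz,
$$
\int f(k-1)\,d\pi=\int(f-\bar f)(k-1)\,d\pi\le C\|\nabla f\|_{L^2(\pi)}\|r(k-1)\|_{L^2(\pi)} .
$$
Finally, Peyre (2018, Theorem 1) proves that
$$
W_2(\pi,\nu)\le2\sup\Big\{\Big|\int f\,d(\nu-\pi)\Big|:f\in C^1,\ \|\nabla f\|_{L^2(\pi)}\le1\Big\}.\qquad∎
$$

### B.3 Proof of Theorem 4.2

**The profile.** By (14), $h_t\to1$ uniformly on compact sets. Since $\Lambda(t)^2\le Ct^{-3/2}$ and $\inf\theta>0$, it also gives
$$
(h_t-1)^2\le C\min(1,\theta/t)^{3/2}\qquad(t\ge1). \tag{15}
$$
The strong Markov property gives
$$
h_t(x)=\mathbb E_x[h_{t-\tau}(X_\tau);\tau\le t]+\mathbb E_x[h_0(X_t);\tau>t].
$$
Choose a compact set $K'$ outside which $h_0\le\epsilon$. For any $S>0$,
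$$
\mathbb P_x(X_t\in K',\tau>t)\le\mathbb P_x(t<\tau\le t+S)+\sup_{y\in K'}\mathbb P_y(\tau>S).
$$
Therefore
$$
\begin{aligned}
|h_t(x)-\mathbb P_x(\tau\le t)|\le{}&\epsilon+\sup_{s\ge S,\,y\in K}|h_s(y)-1|+C\sup_{y\in K'}\mathbb P_y(\tau>S)\\
&+C\,\mathbb P_x(t-S<\tau\le t+S).
\end{aligned}
$$
By Proposition 3.2, the last term tends to $0$ uniformly in $x$ as $t\to\infty$. Let $S\to\infty$ and then $\epsilon\to0$. Another application of Proposition 3.2 gives (4).

**The divergences.** Let $\phi(h)$ be $h\log h-h+1$ or $(h-1)^2$. In both cases $0\le\phi(h)\le(h-1)^2$. By (4), (15) and Lemma B.2,
$$
\frac1{\Lambda(t)}\int\phi(h_t)\,d\pi\to\int_0^\infty\phi(H(u))\,\frac{du}{u^2}=-\int_0^\infty\phi'(H(u))\,e^{-u}du .
$$
The equality is an integration by parts, using $H'(u)=-ue^{-u}$. For KL, the limit is $\int_0^\infty(u-\log(1+u))e^{-u}du=\kappa_*$. For $\chi^2$, it is $2\int_0^\infty(1-H)e^{-u}du=1/2$.

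**Wasserstein upper bound.** Fix $\epsilon<1/2$ and $M>1$. Choose $m\in C^1[0,\infty)$ with $0\le m(u)\le u$ and $0\le m'\le3$, such that

- $m=0$ on $[0,\epsilon]$;
- $m(u)=u$ on $[2\epsilon,M]$;
- $m$ is constant on $[M+1,\infty)$.

Write $u=\theta(x)/t$. For large $t$, define $\mathcal T(x)=\Phi_{m(u)}(x)$, with $\mathcal T(x)=x$ when $u\le\epsilon$. Far from the origin, $\theta$ increases along flow lines, so $\mathcal T$ is a $C^1$ bijection. The identity $Z(\Phi_sx)=\nabla\Phi_s(x)Z(x)$ gives
$$
\det\nabla\mathcal T=(\det\nabla\Phi_s)\big|_{s=m(u)}\,\big(1+um'(u)\,Z\cdot\nabla U\big).
$$
Put $J_t=p(\mathcal T)\det\nabla\mathcal T/p$. Then $J_t=1$ for $u\le\epsilon$. By (11), $J_t-J(u)\to0$ uniformly, where
$$
J(u)=e^{-m(u)}(1+um'(u)).
$$

The push-forward of $p_t$ under $\mathcal T$ is $k_t\pi$, with $k_t\circ\mathcal T=h_t/J_t$. Change variables and apply Lemma B.2 with $\nu=r^2\pi$. This gives
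$$
\frac1{\Lambda_W(t)}\int(k_t-1)^2r^2d\pi=\frac1{\Lambda_W(t)}\int\frac{(h_t-J_t)^2}{J_t}\,r(\mathcal T)^2d\pi\to\int_0^\infty\frac{(H-J)^2}{J}\frac{du}{u^2}.
$$
On $[2\epsilon,M]$ we have $J=H$. On $[0,2\epsilon]$ we have $|H-J|\le Cu$ and $J\ge e^{-1}$. On $[M,\infty)$ we have $J\ge e^{-M-1}$ and $H,J\le CMe^{-M}$. The limit is thus at most $C(\epsilon+Me^{-M})$, with an absolute constant.

By (11) and Lemma B.2, the cost of the map satisfies
$$
\limsup_{t\to\infty}\frac1{\Lambda_W(t)}\int|\mathcal T(x)-x|^2p_t\,dx\le\int_0^\infty m^2H\,\frac{du}{u^2}\le\int_0^\infty H\,du=2 .
$$
Combine these bounds using Lemma B.3 and the triangle inequality. Letting $\epsilon\to0$ and $M\to\infty$ gives $\limsup W_2^2(p_t,p)/\Lambda_W(t)\le2$.

**Wasserstein lower bound.** Let $(X,Y)$ be an optimal coupling of $p_t$ and $p$. Fix $M$, and let $\mathcal N=\{|X-Y|\le Mr(Y)\}$. By the upper bound, for large $t$,
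$$
\mathbb E[r(Y)^2;\mathcal N^c]\le3\Lambda_W(t)/M^2 .
$$
Fix $0<u<v$. By (4) and Lemma B.2,
$$
\frac{\mathbb E[r(X)^2;\theta(X)>ut]}{\Lambda_W(t)}\to\int_u^\infty H(s)\frac{ds}{s^2}=\frac{e^{-u}}u,\qquad
\frac{\mathbb E[r(Y)^2;\theta(Y)>vt]}{\Lambda_W(t)}\to\frac1v .
$$
On $\mathcal N\cap\{\theta(Y)>vt\}$, (8) gives $r(X)\sim r(Y)$. Hence
$$
\liminf_{t\to\infty}\frac{\mathbb E[r(Y)^2;\ \mathcal N,\ \theta(X)\le ut,\ \theta(Y)>vt]}{\Lambda_W(t)}\ge\Big(\frac1v-\frac{e^{-u}}u-\frac3{M^2}\Big)_+ .
$$

On $\mathcal N\cap\{\theta(Y)>\epsilon t\}$, (8) also gives $|X-Y|^2\ge(1-o(1))\,r(Y)^2(U(Y)-U(X))_+^2$. Furthermore,
$$
(U(Y)-U(X))_+^2\ge2\iint_{\epsilon<u<v}1\{\theta(X)\le ut,\ \theta(Y)>vt\}\,\frac{du\,dv}{uv}.
$$
Take expectations and apply Fatou's lemma. Then let $M\to\infty$ and $\epsilon\to0$. We obtain
$$
\liminf_{t\to\infty}\frac{W_2^2(p_t,p)}{\Lambda_W(t)}\ge2\int_0^\infty\!\!\int_u^{ue^u}\Big(\frac1v-\frac{e^{-u}}u\Big)\frac{dv\,du}{uv}=2\int_0^\infty\frac{1-H(u)}{u^2}\,du=2.\qquad∎
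$$

### B.4 Proof of Theorem 4.3

Let $\phi(h)=h\log h-h+1$.

**Part (i).** By (14) and dominated convergence, $h_t\to1$ in $L^1(\pi)$. Jensen's inequality gives $\phi(h_t)\le P_t\phi(h_0)$. The right side is uniformly integrable, because $P_t$ contracts both $L^1(\pi)$ and $L^\infty$. Hence $\int\phi(h_t)\,d\pi\to0$.

**Part (ii).** Put $q(t)=\mathbb P_{p_0}(\tau>t)$. Proposition 3.2 and Lemma B.2 with $b=1$ give
$$
q(t)\sim\Lambda_0(t)\int_0^\infty(1-H(u))\,au^{-a-1}du=\Gamma(2-a)\Lambda_0(t).
$$
Fix $0<\kappa<1-a$.

*Lower bound.* Let $f(y)=\mathbb P_y(\tau>\kappa t)$. The Markov property gives $\int fp_t\,dx\ge q((1+\kappa)t)$. Since $f\le\min(1,2\theta/(\kappa t))$, we also have $\int f\,d\pi\le t^{-1+o(1)}$.

Apply $\phi(h)\ge sh-(e^s-1)$ with $s=f\log\lambda$ and $\lambda=t^{1-a-\kappa}$. Since $\lambda^f-1\le\lambda f$,
$$
\mathrm{KL}(p_t\|p)\ge(1-a-\kappa)\,q((1+\kappa)t)\log t-t^{-a-\kappa+o(1)} .
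$$
Letting $t\to\infty$ and then $\kappa\to0$ gives the lower bound.

*Upper bound.* Stopping at $\tau$ and using (14) gives
$$
\mathrm{TV}(p_t,p)\le q((1-\kappa)t)+C\Lambda(\kappa t)+C(\kappa t)^{-3/2}.
$$
Since $\kappa$ is arbitrary, $\mathrm{TV}(p_t,p)\le(1+o(1))q(t)$.

As $L\theta\le C$, we have $P_t\theta\le\theta+Ct$. For $\epsilon<a/2$, Jensen's inequality gives $h_t\le C_\epsilon(\theta+t)^{1-a+\epsilon}$. We use
$$
\phi(h)\le(1-h)_++(h-1)_+\log h .
$$
The first term integrates to $\mathrm{TV}(p_t,p)$. On $\{\theta\le t^{1+\kappa}\}$, the second contributes at most
$$
\big((1-a+\epsilon)(1+\kappa)\log t+C\big)\,\mathrm{TV}(p_t,p).
$$
On the complement, it contributes at most
$$
C\int_{\{\theta>t^{1+\kappa}\}}\theta^{1-a+2\epsilon}d\pi\le t^{-(1+\kappa)(a-2\epsilon)+o(1)}.
$$
This is $o(q(t))$ when $\epsilon$ is small relative to $\kappa$. Let $t\to\infty$, then $\epsilon\to0$, then $\kappa\to0$. ∎

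### B.5 Proof of Theorem 4.4

We first consider any Itô process $dY_t=g_t\,dt+\sqrt{s_t}\,d\omega_t$ with $Y_0\sim p_0$ and
$$
|g_t-\nabla p(Y_t)|+|s_t-p(Y_t)|\le\varrho:=C_0T^{-1-\delta}. \tag{16}
$$
This includes the solutions of (6). Write $\hat L_t=\frac12s_t\Delta+g_t\cdot\nabla$, and set
$$
N=T^{1+\delta/2},\qquad\zeta=\inf\{t:\theta(Y_t)\ge N\},\qquad\gamma=\frac{1+\delta/4}{1+\delta/2}\in(\tfrac12,1).
$$
By (9), $r^{\pm1}\le T^{o(1)}$ on $\{\theta\le N\}$.

**Step 1: A moment bound.** For $t<\zeta$, formula (3) holds for $\hat L_t$ with perturbed coefficients $\hat A,\hat B$. By (7),
$$
|\hat A-A|+|\hat B-B|\le C\varrho\,\theta\,(r^{-1}+r^{-2})\le T^{-\delta/2+o(1)}.
$$
Choose $b\in(1+\gamma,2)$, put $q=b-\gamma>1$, and define
$$
\Psi(\sigma,\theta)=\theta^b(\theta+\kappa\sigma)^{-q}.
$$
The function $n=\theta\,\partial_\theta\log\Psi$ lies in $[\gamma,b]$ and is nonincreasing in $\theta$. Hence $\theta^2\partial_\theta^2\Psi\le(n^2-n)\Psi$. For large $T$ and outside a fixed compact set, it follows that
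$$
\hat L_t\Psi\le\big(\hat A(n^2-n)-\hat Bn\big)\Psi/\theta\le-c_1\Psi/\theta,\qquad c_1=\gamma(2-b)/2 .
$$
Also $-\partial_\sigma\Psi\le q\kappa\Psi/\theta$. With $\kappa=c_1/q$, we get $(\hat L_t-\partial_\sigma)\Psi\le0$ outside the compact set. On the compact set, this quantity is at most $C(1+\sigma)^{-q}$, which is integrable in $\sigma$.

For $t\le T$, Itô's formula therefore gives
$$
\mathbb E\,\Psi\big(t-t\wedge\zeta,\theta(Y_{t\wedge\zeta})\big)\le\mathbb E\,\theta(Y_0)^\gamma+C\le C .
$$
The last bound uses $p_0\le Cp$ and $\gamma<1$. Now $\Psi(0,\theta)=\theta^\gamma$, and $\Psi\ge cN^\gamma$ when $\theta\ge N\ge\sigma$. Thus
$$
\sup_{t\le T}\mathbb E[\theta(Y_t)^\gamma;t<\zeta]\le C,\qquad\mathbb P(\zeta\le T)\le CN^{-\gamma}=CT^{-1-\delta/4}. \tag{17}
$$

**Step 2: Derivative bounds.** Let $f$ be $1$-Lipschitz with $|f|\le1$. Then $u_\sigma=P_\sigma f$ is a classical solution of $\partial_\sigma u=Lu$ for $\sigma>0$. We claim that
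$$
|\nabla u_\sigma(x)|+\|\nabla^2u_\sigma(x)\|\le T^{o(1)}\big(\theta(x)/\sigma\big)^\gamma\qquad(\theta(x)\le N,\ \sigma>0). \tag{18}
$$

Write $r,\theta$ for the values at $x$. The function $r$ is Lipschitz and $r|\nabla V|$ is bounded. So there is $c_0>0$, independent of $x$, such that $r$, $p$ and $\theta$ vary by bounded factors on $\mathbb B(x,c_0r)$.

Put $\lambda=\min(1,\sigma/\theta)$, and consider the cylinder
$$
\mathcal C=\mathbb B(x,c_0r\sqrt\lambda)\times[\sigma-\lambda\theta/2,\sigma].
$$
Rescale space by $r\sqrt\lambda$ and time by $\lambda\theta$. By (10), the resulting equation is uniformly parabolic, with uniformly bounded and Lipschitz coefficients, on a fixed cylinder. For such equations, the interior Schauder estimate bounds the first two space derivatives at the top center by a constant times the oscillation (Friedman, 1964, Chapter 3). Hence
$$
r\sqrt\lambda\,|\nabla u_\sigma(x)|+r^2\lambda\,\|\nabla^2u_\sigma(x)\|\le C\operatorname{osc}_{\mathcal C}u .
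$$

If $\sigma\ge\theta$, then (14) bounds the oscillation by $C(\theta/\sigma)^\gamma$, which gives (18).

If $\sigma<\theta$, start $X$ in $\mathbb B(x,c_0r\sqrt\lambda)$, and let $\xi$ be its exit time from $\mathbb B(x,c_0r)$. For $\sigma'\le\sigma$, the coefficient bounds give
$$
\mathbb E|X_{\sigma'\wedge\xi}-x|\le Cr\sqrt\lambda,\qquad\text{and hence}\qquad\mathbb P(\xi\le\sigma')\le C\sqrt\lambda .
$$
So $|u-f(x)|\le C(1+r)\sqrt\lambda$ on $\mathcal C$. This gives (18), since $\gamma>1/2$.

**Step 3: Comparison.** Apply Itô's formula to $u_{T-t}(Y_t)$ up to time $T\wedge\zeta$. By (16)–(18),
$$
|\mathbb Ef(Y_T)-\mathbb Ef(X_T)|\le2\,\mathbb P(\zeta\le T)+\varrho\,T^{o(1)}\int_0^T(T-t)^{-\gamma}dt\le CT^{-1-\delta/4}.
$$
Here we used $\gamma+\delta>1+\delta/4$. Kantorovich duality provides a coupling with
$$
\mathbb E\min(1,|X_T-Y_T|)\le CT^{-1-\delta/4}.
$$

Since $p$ and $\nabla p$ decay faster than any power, for each integer $k\ge1$,
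$$
\hat L_t(1+|x|^2)^k\le C_k+C_k\varrho\,(1+|x|^2)^k .
$$
Grönwall's inequality gives $\mathbb E|Y_T|^{2k}\le C_kT$, and the same holds for $X_T$. Now use
$$
|z|^2\le\rho^2\min(1,|z|)+\rho^{2-2k}|z|^{2k},\qquad\rho=T^{\delta/16},
$$
with $k$ large. This yields $W_2^2(\hat p_T,p_T)\le CT^{-1-\delta/8}$.

**Step 4: The Euler scheme.** Let $Y$ be the continuous interpolation of the scheme. Its coefficients are frozen at the last grid time $\underline t$. Let $\xi$ be the first time at which $|Y_t-Y_{\underline t}|\ge T^{-1-\delta}$.

The fields are bounded. The Brownian maximal inequality and a union bound give
$$
\mathbb P(\xi\le T)\le C(T/\eta)\exp\big(-cT^{-2-2\delta}/\eta\big).
$$
This decays faster than every power of $T$, uniformly in $\eta\le T^{-2-3\delta}$.

Let $Y'$ agree with $Y$ until $\xi$ and follow (1) afterwards. Since $p$ and $\nabla p$ are Lipschitz, $Y'$ satisfies (16), so Step 3 applies to it. Boundedness of the coefficients and Cauchy–Schwarz give
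$$
\mathbb E|Y_T-Y_T'|^2\le CT^2\,\mathbb P(\xi\le T)^{1/2},
$$
which is negligible. This proves the bound in part (i). The asymptotic statement follows from (5) and the triangle inequality, since $T^{-1-\delta/8}=o(\Lambda_W(T))$.

**Step 5: Sharpness.** Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Set
$$
\hat s=\chi(\theta/n)^2p,\qquad\hat g=\chi(\theta/n)^2\nabla p .
$$
Then $\hat g$ and $\sqrt{\hat s}$ are Lipschitz. By (9) and (10), both field errors are at most $n^{-1+o(1)}$.

Every point of $\{\theta\ge n\}$ is absorbing, and paths are continuous. Hence, for all $T$,
$$
\hat p_T(\theta>n)=\int_{\{\theta>n\}}p_0\,dx=o(\Lambda(n)).
$$
On the other hand, $\pi(\theta>2n)\sim\Lambda(n)/2$. By (7) and (9), the sets $\{\theta\le n\}$ and $\{\theta>2n\}$ are at distance at least $n^{-o(1)}$. Every coupling must move mass at least $(\frac12-o(1))\Lambda(n)$ across this gap. Therefore $W_2^2(\hat p_T,p)\ge n^{-1-o(1)}$, uniformly in $T$.

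Choosing $n=\varepsilon_{\rm est}^{-1-o(1)}$ so that the field errors are at most $\varepsilon_{\rm est}$ proves part (ii). ∎
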